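# A direct proof of the neighborhood lattice theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini, Aragam and Zhou showed that the sets of predictors giving the same linear regression of a fixed variable form a complete, convex lattice. Their proof treats intersections, unions and convexity by three separate arguments. We replace these with one application of the definition of an orthogonal projection. A set gives the same regression exactly when it contains every predictor with a nonzero coefficient and no predictor correlated with the residual. The sets in question therefore form an interval, which proves the whole theorem and identifies both extreme elements. The same argument proves the von Neumann algebra version of the theorem. It also covers infinitely many variables, under a condition on closed spans that the original proof uses and that we show cannot be dropped.

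## 1 Introduction

Different sets of predictors can produce the same regression, and these coincidences carry information about dependence. For a Gaussian vector, they determine all conditional independence relations, whether or not a graph can represent them. Amini, Aragam and Zhou [AAZ17] organized this information through the *neighborhood lattice* $\mathcal T_j(S)$, the family of sets $T$ for which regressing $x_j$ on $x_T$ gives the same fit as regressing it on $x_S$. Their main theorem [AAZ17, Theorem 1] says that, when the Gram matrix is positive definite, this family is a complete lattice under inclusion, has unique minimal and maximal elements, and is convex in the power set.

The original proof studies how members of $\mathcal T_j(S)$ combine, and concludes afterwards that the family is an interval. In this note we solve the equation defining $\mathcal T_j(S)$ for the unknown set $T$. The solution set is visibly an interval, so no closure property needs its own proof.

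### 1.1 Contributions of this work

- We prove the lattice theorem by a chain of two equivalences (Theorem 1, proved in Section 5.1). The only inputs are the definition of a projection and the uniqueness of coordinates in a basis.
- We show that the proof loses no generality. It applies to infinitely many variables (Theorem 2) and to projections in a von Neumann algebra (Theorem 3). In the infinite case we also determine the exact condition needed on the predictors.
- We obtain short proofs of the enumeration theorem and the separation theorem of [AAZ17] (Corollary 1), and compute each lattice from a single regression.

### 1.2 Overview of the main results

The argument can be seen in a small example. Let $e_1,\dots,e_5$ be orthonormal, and put
$$x_1=e_1+e_2,\quad x_2=e_2,\quad x_3=e_2+e_3,\quad x_4=e_3+e_4,\quad x_5=e_1+e_5 .$$
Regressing $x_1$ on $\{x_2,x_3\}$ gives the fit $x_2$ and the residual $e_1$. Another set $T$ gives this fit precisely when its variables can express $x_2$ and are all orthogonal to $e_1$. The first requirement says $2\in T$, and the second says $5\notin T$. Hence
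$$\mathcal T_1(\{2,3\})=\big\{T:\ \{2\}\subset T\subset\{2,3,4\}\big\}.$$
In general, the fit bounds $T$ from below, the residual bounds it from above, and there is no other constraint.

### 1.3 Related work

The families $\mathcal T_j(S)$ and their largest elements appear in [AAZ15], in the language of invariant sets. The proof of the lattice theorem in [AAZ17, Section 7.1] works in the lattice of projection operators. Appendix C of that paper gives an abstract version, credited to Tristan Bice.

The closest precursor of our proof, and the shortest earlier argument we know, is the remark ending [AAZ17, Section 7.1]. In finite dimensions, it takes two members $T_1,T_2$ and applies the characterization (1) below to $T_1\cap T_2$ and $T_1\cup T_2$. This gives the lattice property, leaving convexity to a separate argument. We take the use of (1) from that remark. Our change is to use it as an equivalence for one arbitrary set $T$, which settles every part of the theorem at once.

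The descriptions of the extreme elements are also known; see [AAZ17, Section 1.2 and Remark 1] and [AAZ22, Theorem 3.2]. The latter result extends the lattice theorem to finite compositional graphoids, a setting we do not treat. As described in [AAZ22, Remark 3.1], its proof again passes through intersections, unions and convexity. Partitions of a power set into intervals also arise in optimization, from nondegenerate violator spaces [BG09].

## 2 Preliminaries

### 2.1 Notation

Let $x_1,\dots,x_d$ be vectors in a real Hilbert space $\mathcal H$, and write $[d]_j=\{1,\dots,d\}\setminus\{j\}$. For an index set $T$, let $V_T$ be the closed span of $\{x_k:k\in T\}$, with $V_\emptyset=\{0\}$, and let $P_T$ be the orthogonal projection onto $V_T$. The symbol $\subset$ allows equality, and
$$[m,M]=\{T:\ m\subset T\subset M\}.$$
A family of sets is *convex* if it contains $[A,B]$ whenever it contains $A$ and $B$. It is a *complete lattice* if each subfamily has a supremum and an infimum within the family.

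### 2.2 Orthogonal projections

The orthogonal projection $P$ onto a closed subspace $V$ is defined by
$$Py=u\quad\iff\quad u\in V\ \text{ and }\ y-u\perp V. \tag{1}$$

## 3 Results on neighborhood lattices

### 3.1 The lattice theorem

In Sections 3.1 and 3.2, $d$ is finite and, as in [AAZ17], we assume
$$\Sigma:=(\langle x_i,x_k\rangle)_{i,k}\succ0. \tag{A1}$$
Since $a^T\Sigma a=\|\sum_k a_kx_k\|^2$, this says that the $x_k$ are linearly independent. So for each $S\subset[d]_j$ there is a unique $\beta_j(S)\in\mathbb R^d$ with $P_Sx_j=\sum_k[\beta_j(S)]_k\,x_k$.

**Definition 1** (Neighborhood lattice). For $S\subset[d]_j$, let
$$\mathcal T_j(S)=\{T\subset[d]_j:\ P_Tx_j=P_Sx_j\}.$$

In [AAZ17] the condition is written $P_TP_{\{j\}}=P_SP_{\{j\}}$. This is the same condition, because $x_j$ spans the range of $P_{\{j\}}$.

**Theorem 1.** *Assume (A1), and set*
$$m_j(S)=\operatorname{supp}\beta_j(S),\qquad M_j(S)=\{k\in[d]_j:\ x_k\perp x_j-P_Sx_j\}. \tag{2}$$
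*Then $\mathcal T_j(S)=[m_j(S),M_j(S)]$. In particular, $\mathcal T_j(S)$ is convex and is a complete lattice under inclusion, with unique minimal element $m_j(S)$ and unique maximal element $M_j(S)$.*

**Remark 1.** In matrix terms, $M_j(S)=\{k\ne j:\ [\Sigma\beta_j(S)]_k=\Sigma_{k,j}\}$. One regression and one matrix–vector product therefore give the whole lattice. Algorithm 1 of [AAZ17] uses $O(d)$ regressions.

### 3.2 Partial orthogonality and separation

For $i\ne j$ and $T$ containing neither index, the *partial orthogonality* statement $(j\perp i\mid T)$ means $x_i\perp x_j-P_Tx_j$. Thus (2) can be read as
$$M_j(T)=T\cup\{i\in[d]_j\setminus T:\ (j\perp i\mid T)\}. \tag{3}$$
In a graph on $\{1,\dots,d\}$, a set $T$ *separates* $j$ from a set $B$ if every path from $j$ to $B$ meets $T$. If the variables are *perfect* with respect to the graph, then $(j\perp i\mid T)$ holds exactly when $T$ separates $j$ from $i$. This is the only property of perfectness we use.

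The following statements recover Lemma 10 and Theorems 2 and 4 of [AAZ17].

**Corollary 1.** *Assume (A1), and let $S,T\subset[d]_j$.*

*(a) $T\in\mathcal T_j(S)\iff\beta_j(T)=\beta_j(S)\iff\operatorname{supp}\beta_j(T)=\operatorname{supp}\beta_j(S)$.*

*(b) Let $i\in[d]_j\setminus T$. Then $(j\perp i\mid T)$ holds if and only if some neighborhood lattice $[m,M]$ of $j$ satisfies $i\in M\setminus m$ and $T\in[m,M\setminus\{i\}]$. There is at most one such lattice.*

*(c) Under perfectness, $m_j(S)$ is the smallest $A\subset S$ that separates $j$ from $S\setminus A$. The set $M_j(S)$ consists of $m_j(S)$ and the nodes that $m_j(S)$ separates from $j$.*

### 3.3 Infinitely many variables

Now allow $d=\infty$, and write $I=[d]_j$. The proof in [AAZ17] is stated to cover this case as well. Its intersection step uses the identity $P_{\bigcap_nT_n}=\bigwedge_nP_{T_n}$, that is,
$$V_{\bigcap_nT_n}=\bigcap_nV_{T_n}\qquad\text{for all }T_1,T_2,\ldots\subset I. \tag{A2}$$
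For finite $d$, this follows from (A1). For $d=\infty$, it holds if $\Sigma$ is a bounded operator on $\ell^2$ with bounded inverse. Indeed, $a\mapsto\sum_ka_kx_k$ is then an isomorphism of $\ell^2(I)$ onto $V_I$ carrying each $\ell^2(T)$ onto $V_T$. In general, (A2) is exactly what the theorem requires of the predictors.

**Theorem 2.** *Let $d\le\infty$.*

*(a) Under (A2), the conclusions of Theorem 1 hold with $M_j(S)$ as in (2) and*
$$m_j(S)=\{k\in I:\ P_Sx_j\notin V_{I\setminus\{k\}}\}.$$

*(b) If $(x_k)_{k\in I}$ violates (A2), then for some choice of the response $x_j$, the family $\mathcal T_j(I)$ has no least element.*

Positive definiteness of all finite principal submatrices of $\Sigma$ is not enough.

**Example 1** (Equicorrelated variables). Let $e_0,e_1,\dots$ be orthonormal, let $x_k=e_0+e_k$ for $k\ge1$, and take $j=1$. Each finite principal submatrix of $\Sigma$ is the identity plus the all-ones matrix, so it is positive definite.

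If $T\subset I$ is infinite, averages of $n$ distinct vectors $x_k$ with $k\in T$ converge to $e_0$ as $n\to\infty$. Hence $e_0\in V_T$. Also $x_1-e_0=e_1\perp V_T$, so $P_Tx_1=e_0$. If $T$ is finite, then $e_0\notin V_T$, since $\sum_{k\in T}a_kx_k$ has coordinate $a_k$ along $e_k$.

Thus $\mathcal T_1(I)$ is the family of all infinite subsets of $I$. It has no minimal element. It is not a lattice either, since two disjoint members have no common lower bound in it.

## 4 Discussion

The table compares what each argument needs in order to reach the full statement of the lattice theorem.

| | Operator proof in [AAZ17] | Remark in [AAZ17] | Section 5.1 |
|---|---|---|---|
| Intersections | range projection, meets of projections | intersection of two spans, then (1) | read off the interval |
| Unions | least element, lemma on joins of projections | sum of two spans, then (1) | read off the interval |
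| Convexity | separate operator computation | not treated | read off the interval |
| Extreme elements | exist by closure | exist by closure and finiteness | given by (2) |

The direct proof also shows where the hypothesis is used. The upper constraint $T\subset M_j(S)$ needs no assumption, because orthogonality to a span can be tested one generator at a time. Linear independence enters once, to turn $P_Sx_j\in V_T$ into the lower constraint $m_j(S)\subset T$. This is the step that fails in Example 1. When index sets are replaced by subspaces, the step is no longer needed, which explains why the abstract theorem in Appendix A has no nondegeneracy assumption.

## 5 Proofs of the main results

### 5.1 Proof of Theorem 1

Write $u=P_Sx_j$, $m=m_j(S)$ and $M=M_j(S)$. For every $T\subset[d]_j$,
$$P_Tx_j=u\quad\iff\quad u\in V_T\ \text{ and }\ x_j-u\perp V_T\quad\iff\quad m\subset T\ \text{ and }\ T\subset M. \tag{4}$$
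The first equivalence is (1). For the second, $u\in V_T$ says that the unique expansion of $u$ in the $x_k$ is supported in $T$, and $x_j-u\perp V_T$ says that $x_j-u\perp x_k$ for each $k\in T$.

So $\mathcal T_j(S)=[m,M]$, and this interval is nonempty because it contains $S$. A nonempty interval is convex, has least element $m$ and greatest element $M$, and is a complete lattice, being a copy of the power set of $M\setminus m$. ∎

### 5.2 Proof of Corollary 1

(a) The first equivalence is uniqueness of coefficients, and equal vectors have equal supports. If both supports equal $m$, Theorem 1 applied to $T$ and to $S$ gives $P_Tx_j=P_mx_j=P_Sx_j$.

(b) A lattice with the stated properties contains $T$, so it can only be $\mathcal T_j(T)$. Since $m_j(T)\subset T\subset M_j(T)$ and $i\notin T$, this lattice has those properties exactly when $i\in M_j(T)$. By (3), that means $(j\perp i\mid T)$.

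(c) Let $A\subset S$. By perfectness and (3), $A$ separates $j$ from $S\setminus A$ if and only if $S\subset M_j(A)$. Since $m_j(A)\subset A\subset S\subset M_j(S)$, Theorem 1 gives
$$S\subset M_j(A)\iff P_Sx_j=P_Ax_j\iff m_j(S)\subset A.$$
As $m_j(S)\subset S$, this proves the first claim. The sets $S$ and $m_j(S)$ leave the same residual, so $M_j(S)=M_j(m_j(S))$. The second claim now follows from (3) and perfectness. ∎

### 5.3 Proof of Theorem 2

(a) Put $u=P_Sx_j$ and $m=m_j(S)$. The only part of Section 5.1 that needs a new justification is the equivalence $u\in V_T\iff m\subset T$.

If $u\in V_T$, then $u\in V_{I\setminus\{k\}}$ for every $k\in I\setminus T$, so $m\subset T$. Conversely, if $m\subset T$, then $u$ lies in $V_I$ and in $V_{I\setminus\{k\}}$ for every $k\in I\setminus T$. These countably many index sets have intersection $T$, so $u\in V_T$ by (A2).

(b) Suppose (A2) fails for $T_1,T_2,\dots$, and let $R=\bigcap_nT_n$. Since $V_R\subset\bigcap_nV_{T_n}$ always holds, there is a vector $y\in\bigcap_nV_{T_n}$ outside $V_R$. Take $x_j=y+z$ with any $z\perp V_I$. By (1),
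$$\mathcal T_j(I)=\{T\subset I:\ y\in V_T\}.$$
This family contains every $T_n$ and no subset of $R$, so it has no least element. ∎

## Appendix A. The abstract lattice theorem

Let $\mathcal A$ be a von Neumann algebra on a Hilbert space $\mathcal K$. Its projections, ordered by inclusion of ranges, form a complete lattice $\mathcal P$. For $b\in\mathcal A$, let $[b]$ be the projection onto the closure of $\operatorname{ran}b$. It is standard that $[b]\in\mathcal P$ [Mur90, Section 4.1].

Bice's theorem [AAZ17, Appendix C] states that $\{q\in\mathcal P:qa=pa\}$ is a complete sublattice of $\mathcal P$. The argument of Section 5.1 proves this and also gives convexity and the two extreme elements.

**Theorem 3.** *For all $a\in\mathcal A$ and $p\in\mathcal P$,*
$$\{q\in\mathcal P:\ qa=pa\}=\{q\in\mathcal P:\ [pa]\le q\le1-[a-pa]\}.$$
*In particular, this set is convex and contains the meet and the join of each of its nonempty subsets.*

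*Proof.* Apply (1) to the projection $q$, with $y=a\xi$ and $u=pa\xi$, for each $\xi\in\mathcal K$. This shows that $qa=pa$ if and only if $\operatorname{ran}(pa)\subset\operatorname{ran}q$ and $\operatorname{ran}(a-pa)\perp\operatorname{ran}q$. These are the two stated inequalities. The last assertion holds for any interval in a complete lattice. ∎
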